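Claude

*Autonomous unpublished manuscript*

Article

# A Sharkovskii Theorem and an Exact Convergence Criterion for Traub's Schemes on Scalar Equations with Nonvanishing Derivative

**Abstract:** We ask whether the failure of one multistep Newton scheme with frozen derivative forces the failure of another on the same equation. Let $F:\mathbb R\to\mathbb R$ be continuously differentiable, with a zero and a nowhere vanishing derivative. We prove that the numbers of steps at which new fixed points appear form a tail of Sharkovskii's ordering, and that every tail occurs. In particular, if the three step scheme fixes a point that is not a solution, then so does every scheme with at least two steps. For the same functions, we give one necessary and sufficient criterion for all schemes with weights in $[0,1]$ to converge. We also show that the set of step numbers giving global convergence is either $\mathbb N$ or an arbitrary set of odd numbers. Both forcing results fail in the plane.

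**Keywords:** iterative schemes; extraneous fixed point; Sharkovskii ordering; convergence criterion

## 1. Introduction

Let $x_*$ be a simple solution of the equation

$$F(x)=0. \tag{1}$$

To approximate it, Regmi, Argyros, Argyros and George [1] considered the schemes

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\ x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),\end{aligned} \tag{2}$$

and gave sufficient convergence criteria for the whole family in Banach spaces. The weights $(A_n,B_n)=(O,O)$, $(I,O)$ and $(I,I)$ give the cases $m=1,2,3$ of the following scheme.

**Traub's $m$ Step Scheme** [2]: Set $x_{n+1}=T_m(x_n)$, where

$$T_0(x)=x,\qquad T_{j+1}(x)=T_j(x)-F'(x)^{-1}F(T_j(x)). \tag{3}$$

A common sufficient criterion does not say how these schemes are related when it is violated. So we ask: *if one of the schemes fails on a given equation, which others must fail on it?*

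Unlike Newton's scheme $T_1$, a scheme with $m\ge2$ can converge to a point where $F'$ is invertible and $F\ne0$ (Example 1). Such a fixed point of $T_m$ is called *extraneous*. Define the *rank* of $x$ as the least $m\geq1$, if there is one, with $T_m(x)=x$. Set

$$P(F)=\{m:\text{some point has rank }m\},$$
$$C(F)=\{m:\text{the $m$ step scheme converges to $x_*$ from every }x_0\}.$$

We determine all possible sets $P(F)$ and all possible sets $C(F)$ under the following condition, which makes the schemes well defined on the whole line.

**(H)** $F\in C^1(\mathbb R)$, $F(x_*)=0$, and $F'(x)\ne0$ for each $x\in\mathbb R$.

The answer uses Sharkovskii's ordering of $\mathbb N=\{1,2,\dots\}$:

$$3\succ5\succ7\succ\cdots\succ2\cdot3\succ2\cdot5\succ\cdots\succ4\cdot3\succ4\cdot5\succ\cdots\succ8\succ4\succ2\succ1.$$

Its *tails* are the sets $S_m=\{m\}\cup\{k:m\succ k\}$ and $S_\infty=\{1,2,4,8,\dots\}$. The sets $P(F)$ are exactly the tails (Theorems 1 and 2). The sets $C(F)$ are exactly $\mathbb N$ and the sets of odd numbers (Theorem 4). Moreover, all schemes (2) with weights in $[0,1]$ converge globally if and only if Newton's step reduces $|F|$ at every $x\ne x_*$ (Theorem 3).

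Extraneous fixed points were studied by Vrscay and Gilbert [3], and later for particular methods and polynomials, for instance in [4,5]. Gheondea and Şamcı [6] found cycles of all periods for the single map $T_2$, for a class of functions with at least four zeros. We know of no earlier theorem that orders the extraneous fixed points of schemes with different numbers of steps.

The closest results belong to interval dynamics. Sharkovskii's theorem [7,8] does not apply directly, since the maps $T_m$ are not the iterates of one map. Instead, a point of rank $m$ is a critical point of period $m$ for some member of the family $u\mapsto u-\lambda F(u)$. The ordering of such *superstable* cycles is classical for unimodal families [9,10]. For general $C^1$ families on a compact interval, Block and Hart [11] studied the order in which cycles appear, but those cycles need not be superstable. Our maps may have any number of critical points, which appear and disappear as $\lambda$ varies, and their cycles may escape to infinity.

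Section 2 contains four lemmas on cycles. Extraneous fixed points are treated in Section 3 and convergence in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2. Cycles of the Frozen Step

Whenever (H) holds, we replace $F$ by $\pm F(\cdot+x_*)$, so that $x_*=0$ and $F'>0$. Set

$$g_\lambda(u)=u-\lambda F(u),\qquad\lambda>0.$$

Powers of maps denote iterates, and "period" means least period. The *multiplier* of a $k$-cycle of $f$ is the value of $(f^k)'$ on it. We have

$$T_m(x)=g_{1/F'(x)}^m(x),\qquad g_\lambda'(x)=0\iff\lambda=1/F'(x). \tag{4}$$

Hence, a point of rank $m$ is fixed by $T_k$ exactly when $m\mid k$. Also, $k\in P(F)$ if and only if some $g_\lambda$ has a $k$-cycle with multiplier zero. Each $T_m$ is continuous, and $T_m(x)=o(x)$ as $x\to0$ for $m\geq 1$.

The first lemma uses a real analogue of the dynatomic polynomial [12]. We write $\mu$ for the Möbius function.

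**Lemma 1.** *Suppose that (H) holds, $k\ge2$ and $k\notin P(F)$. Then, for each $x\in\mathbb R$,*

$$\Phi(x):=\prod_{d\mid k,\ T_d(x)\ne x}\big(T_d(x)-x\big)^{\mu(k/d)}>0. \tag{5}$$

**Proof.** The function $\Phi$ has no zero, and $\Phi(0)=1$ is an empty product. So it suffices to prove continuity at each point $\bar x$. This is clear if $T_k(\bar x)\ne\bar x$.

Otherwise, $\bar x$ has rank $r$ with $r\mid k$ and $r<k$. The factors with $r\nmid d$ are present and continuous near $\bar x$, and their product at $\bar x$ is $\Phi(\bar x)$. We must show that the product $\Pi(x)$ of the remaining factors tends to $1$ as $x\to\bar x$.

If $T_r(x)=x$, then $\Pi(x)=1$. If not, set $h=g^r_{1/F'(x)}$. The function $(\lambda,u)\mapsto(g_\lambda^r)'(u)$ is continuous and vanishes at $(1/F'(\bar x),\bar x)$. Fix $\varepsilon\in(0,1)$. For $x$ close to $\bar x$, the points $h^j(x)$, $0\le j\le k/r$, lie in an interval on which $|h'|\le\varepsilon$. Therefore,

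$$|h^j(x)-h(x)|\le\frac{\varepsilon}{1-\varepsilon}|h(x)-x|,\qquad1\le j\le k/r.$$

That is, $T_{rj}(x)-x=(T_r(x)-x)(1+o(1))$. Since $k/r>1$, we have $\sum_{j\mid k/r}\mu(k/(rj))=0$, and so $\Pi(x)\to1$. $\square$

Next, we continue cycles in the parameter, as in the theory of period-doubling cascades [13]. The special form of $g_\lambda$ controls their escape to infinity.

**Lemma 2.** *Suppose that (H) holds, $k\ge2$ and $k\notin P(F)$. Then, every $k$-cycle of every $g_\lambda$ has a positive multiplier.*

**Proof.** Zero multipliers are excluded by (4). Let $Z$ be the set of pairs $(\lambda,u)$ such that $u$ has period $k$ under $g_\lambda$ with negative multiplier. By the implicit function theorem, $Z$ is locally the graph of a continuous function of $\lambda$.

The set $Z$ is closed in $(0,\infty)\times\mathbb R$. Indeed, a limit point has a period $d\mid k$ and a multiplier $\sigma$ with $\sigma^{k/d}\le0$. The implicit function theorem applies there both to $g^d_\lambda(u)=u$ and to $g^k_\lambda(u)=u$. By its uniqueness part, these equations have the same solutions nearby. Hence, $d=k$, and then $\sigma<0$.

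Suppose that $Z$ contains a point with parameter $\lambda_1$. Continue it to the left to a maximal branch $u_0(\lambda)$, $\lambda\in(\lambda_0,\lambda_1]$, where $\lambda_0\ge0$. Set $u_i(\lambda)=g_\lambda^i(u_0(\lambda))$. We claim that

$$|u_i(\lambda)|\to\infty\quad\text{as }\lambda\downarrow\lambda_0,\text{ for each }i. \tag{6}$$

Otherwise, one point of the cycle, and hence the whole cycle, converges along some sequence $\lambda\downarrow\lambda_0$. If $\lambda_0=0$, the multipliers tend to $1$, which is impossible. If $\lambda_0>0$, the limit lies in $Z$, and the local graph through it extends the branch. This proves (6).

The numbers $u_i(\lambda)$ and $g_\lambda'(u_i(\lambda))$ never vanish, so their signs do not depend on $\lambda$. Consider an index $i$ with $u_i>0>u_{i+1}$, and set $p=u_i(\lambda_1)$. For $\lambda$ close to $\lambda_0$, we have $u_i(\lambda)>p$, and each $t\in[p,u_i(\lambda)]$ equals $u_i(\lambda')$ for some $\lambda'\in[\lambda,\lambda_1]$.

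If the derivative at $u_i$ were positive, we would get $F'(t)<1/\lambda'\le1/\lambda$. Then, $g_\lambda$ would increase on $[p,u_i(\lambda)]$, and

$$u_{i+1}(\lambda)\ge g_\lambda(p)\ge p-\lambda_1F(p),$$

contrary to (6). So the derivative is negative, and $F'(t)>1/\lambda'\ge1/\lambda_1$. By (6), this covers every $t\geq p$. Thus, $g=g_{\lambda_1}$ satisfies $g'<0$ on $[p,\infty)$.

Let $a$ and $b$ be the least and greatest points of the cycle at $\lambda_1$. Since $g(a)>a$, we have $a<0$. The predecessor $p$ of $a$ in the cycle satisfies $g(p)<p$, so $p>0$. Hence, $g'<0$ on $[p,\infty)$, and $g(b)\ge a$ forces $p=b$. We obtain $g(b)=a$ and $g'(b)<0$. By symmetry, $g(a)=b$ and $g'(a)<0$. The cycle is therefore $\{a,b\}$, and its multiplier is positive. This is a contradiction. $\square$

The remaining two lemmas concern general maps of the line.

**Definition 1.** *Let $f:\mathbb R\to\mathbb R$ be continuous and $k\ge2$. An interval $[a,b]$ with $a<b$ is a $k$-flip of $f$ if*

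$$f^k(a)\ge b,\qquad f^k(b)\le a,$$

*and $f^d$ has no fixed point in $[a,b]$ for any divisor $d<k$ of $k$.*

We use two classical theorems on continuous maps $f:\mathbb R\to\mathbb R$.

- (Sharkovskii [7,8]) If $f$ has an $m$-cycle and $m\succ k$, then $f$ has a $k$-cycle.
- (Štefan [14]) If $q$ is the least odd period of $f$ greater than $1$, then, up to reflection, each $q$-cycle can be written as $c_j=f^j(c_0)$ with

$$c_{q-1}<\dots<c_2<c_0<c_1<c_3<\dots<c_{q-2}. \tag{7}$$

The next lemma is an application of the standard method of signed covering loops; compare [15].

**Lemma 3.** *Suppose that a continuous map $f:\mathbb R\to\mathbb R$ has an $m$-cycle and that $m\succ k\ge2$. Then, $f$ has a $k$-flip.*

**Proof.** Consider the closed intervals between consecutive points of a cycle. Write $I\to K$ if $K$ lies between the images of the endpoints of $I$. Call the arrow positive if $f(\min I)<f(\max I)$, and negative otherwise. Each nondegenerate closed subinterval of $K$ is then the image of a closed subinterval of $I$, with interior mapped to interior and with the endpoints mapped in the order given by the sign.

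Suppose that a loop $K_0\to K_1\to\dots\to K_k=K_0$ has an odd number of negative arrows and is not a repetition of a shorter loop. Pulling $K_0$ back along the loop gives $[a,b]\subset K_0$ with

$$f^i((a,b))\subset\operatorname{int}K_i,\qquad f^k(a)=\max K_0,\qquad f^k(b)=\min K_0.$$

Neither endpoint is fixed by $f^k$. An interior fixed point of $f^d$, with $d\mid k$ and $d<k$, would make the loop a repetition. So $[a,b]$ is a $k$-flip.

*Step 1: $m\ge3$ is odd.* Then, $k$ is even or $k>m$. Take the cycle (7), for which $q\le m$. Set $I_1=[c_0,c_1]$, and let $I_j$ be the interval between $c_{j-2}$ and $c_j$ for $2\le j\le q-1$. There are negative arrows $I_1\to I_1$ and $I_j\to I_{j+1}$ for $1\le j\le q-2$. There are positive arrows from $I_{q-1}$ to each $I_j$ with odd $j$. Use the following loops, written as cyclic words of length $k$:

$$\begin{array}{ll} I_{q-k}I_{q-k+1}\cdots I_{q-1}&\text{if $k$ is even and }k<q,\\ I_1^{\,k-q+2}I_2\cdots I_{q-1}&\text{if $k$ is even and }k>q,\\ I_1^{\,k-q}I_2\cdots I_{q-1}I_{q-2}I_{q-1}&\text{if $k$ is odd and }k>q.\end{array}$$

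In the first two words, $I_{q-1}$ occurs once and $k$ is even. In the third, it occurs twice and $k$ is odd. So each loop has an odd number of negative arrows and is not a repetition.

*Step 2: $m=4$ and $k=2$.* Let the cycle be $p_1<p_2<p_3<p_4$, and set $I_j=[p_j,p_{j+1}]$. For each of the six cyclic permutations, the table gives a loop with exactly one negative arrow.

| Permutation | Loop |
|---|---|
| $(1\,2\,3\,4)$ | $I_2I_3$ |
| $(1\,2\,4\,3)$, $(1\,3\,4\,2)$, $(1\,4\,3\,2)$ | $I_1I_2$ |
| $(1\,3\,2\,4)$, $(1\,4\,2\,3)$ | $I_1I_3$ |

*Step 3: the general case.* If $k$ is a power of two, then $f$ has a $2k$-cycle by Sharkovskii's theorem. By Step 2, $f^{k/2}$ has a $2$-flip, and this is a $k$-flip of $f$.

Now let $k=2^jl$ with odd $l\ge3$. Suppose first that $f$ has a period $2^iq$ with $i<j$ and odd $q\ge3$. By Step 1, $f^{2^i}$ has a $2^{j-i}l$-flip. It is a $k$-flip of $f$, since $2^i$ divides $k/p$ for each prime $p\mid k$.

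If there is no such period, then $m=2^jq$ with odd $q$ and $3\le q<l$. By Step 1, $f^{2^j}$ has an $l$-flip. If a point of it had a period properly dividing $k$, that period would be $2^il$ with $i<j$, which is excluded. So this interval is a $k$-flip of $f$. $\square$

A flip need not contain a cycle with negative multiplier. If it does not, a parity count produces two critical points with opposite displacements.

**Lemma 4.** *Suppose that $f\in C^1(\mathbb R)$ has a $k$-flip and that all its $k$-cycles have positive multipliers. Then, there exist $v<w$ such that*

$$f'(v)=f'(w)=0,\qquad\big(f^k(v)-v\big)\big(f^k(w)-w\big)<0, \tag{8}$$

*and $f^d$ has no fixed point in $[v,w]$ for any divisor $d<k$ of $k$.*

**Proof.** Set $h=f^k$. The given flip cannot contain arbitrarily short $k$-flips, since they would accumulate at a point of period $k$ with $h'\le-1$. By compactness, it contains a shortest one, say $[a,b]$.

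If $u\in(a,b)$ satisfied $h(u)\ge b$ or $h(u)\le a$, then $[u,b]$ or $[a,u]$ would be a shorter flip. Hence,

$$h(a)=b,\qquad h(b)=a,\qquad h((a,b))\subset(a,b). \tag{9}$$

Set $J_i=f^i([a,b])$ for $0\le i\le k$, so that $J_k=J_0$. By (9), the points $f^i(a)$ and $f^i(b)$ are distinct and do not belong to $f^i((a,b))$. So they are the endpoints of $J_i$. Thus, $f$ maps $J_i$ onto $J_{i+1}$ and endpoints to endpoints. Set $\sigma_i=1$ if it preserves their order and $\sigma_i=-1$ otherwise. Then,

$$\sigma_0\sigma_1\cdots\sigma_{k-1}=-1,\qquad\sigma_if'\ge0\text{ at both endpoints of }J_i. \tag{10}$$

No $J_i$ contains a fixed point of $f^d$ with $d\mid k$ and $d<k$, since $f^{k-i}$ would carry it to one in $J_0$.

The fixed points of $h$ in $J_0$ form a compact subset of $\{u\in(a,b):h'(u)>0\}$. They meet finitely many components $V_1,\dots,V_n$ of this open set. Let $U_l$ be the convex hull of the fixed points in $V_l$. It is a compact, possibly degenerate, interval, and $h(U_l)=U_l$.

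For $0\le i<k$, call $U_{l,i}=f^i(U_l)$ a *block*. For fixed $i$, the blocks are disjoint, because $f^{k-i}(U_{l,i})=U_l$. They lie in the interior of $J_i$ and contain all fixed points of $h$ in $J_i$. By the chain rule, $f'$ has no zero on a block, and $f^i$ is strictly monotone on $V_l$.

Call a block *crossing* if $h(u)-u$ has opposite signs immediately to its left and right. For $u$ near $U_l$, both $u$ and $h(u)$ lie in $V_l$, and

$$h(f^i(u))-f^i(u)=f^i(h(u))-f^i(u).$$

So whether $U_{l,i}$ is crossing depends only on $l$. By (9), the number of such indices $l$ is odd.

Call $U_{l,i}$ *reversed* if $\sigma_if'<0$ on it. Since $h'>0$ on $U_l$, it follows from (10) that for each $l$ the number of reversed blocks is odd. Therefore, the total number of blocks that are both crossing and reversed is odd.

Consequently, for some $i$, a component $(v,w)$ of $\{u\in\operatorname{int}J_i:\sigma_if'(u)<0\}$ contains an odd number of crossing blocks $U_{l,i}$. Any block $U_{l,i}$ that meets this component is contained in it. By (10) and continuity, $f'(v)=f'(w)=0$. In particular, neither $v$ nor $w$ is fixed by $h$. The sign of $h(u)-u$ changes across an odd number of blocks between them, which gives (8). $\square$

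## 3. Extraneous Fixed Points

We can now prove the main result.

**Theorem 1.** *Suppose that (H) holds and that some $g_\lambda$ has an $m$-cycle. Then, $k\in P(F)$ whenever $m\succ k$. In particular, $P(F)$ is a tail of Sharkovskii's ordering.*

**Proof.** The solution has rank $1$. Suppose that $m\succ k\ge2$ and $k\notin P(F)$. By Lemmas 2 and 3, the map $f=g_\lambda$ satisfies the hypotheses of Lemma 4. Let $v$ and $w$ be the points given there. They are critical points of $f$, so (4) yields

$$T_d(v)=f^d(v),\qquad T_d(w)=f^d(w)\qquad\text{for each }d.$$

Hence, all factors of (5) are present at both points. Those with $d<k$ have the same sign at $v$ and $w$. The factor with $d=k$ has exponent $1$ and opposite signs. So $\Phi(v)\Phi(w)<0$, contrary to Lemma 1.

Finally, if $m\in P(F)$, then some $g_\lambda$ has an $m$-cycle by (4). This gives the last assertion. $\square$

**Remark 1.** *Under (H), an extraneous fixed point of the three step scheme therefore forces points of every rank. The first assertion of Theorem 1 cannot be extended to $k=m$. For $F(x)=x+x^3$, the map $g_1$ has the $2$-cycle $\{-1,1\}$. However, $T_1(x)$ has the sign of $x$, so $F(x)+F(T_1(x))\neq0$ for $x\neq0$, and $2\notin P(F)$.*

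Next, we show that there is no further restriction. As in the usual realization of Sharkovskii tails [8], we stop a family at the first parameter where a given period occurs.

**Theorem 2.** *Every tail equals $P(F)$ for some real entire function $F$ satisfying (H).*

**Proof.** First consider $e^x-1$. Here, $T_1(-2)=e^2-3\in(4,5)$, so

$$T_2(-2)<5-7\cdot50,\qquad T_3(-2)<T_2(-2)+e^2<-2.$$

Since $T_3(x)>x$ for small negative $x$, there is a point of rank $3$ in $(-2,0)$. By continuity, the same argument applies to

$$G(x)=\varepsilon x+\int_0^xe^{u-\varepsilon u^2}\,du$$

for a sufficiently small $\varepsilon\in(0,1)$. Set

$$F_t(x)=(1-t)x+tG(x),\qquad Q_m=\{t\in[0,1]:m\in P(F_t)\},\quad m\ge2.$$

Each $F_t$ satisfies (H). We have $0\notin Q_m$, and $1\in Q_m$ by Theorem 1.

We claim that $Q_m$ is closed. As $|x|\to\infty$, we have $F_t(x)=c_tx+O(1)$ and $F_t'(x)=c_t+o(1)$ uniformly in $t$, where $c_t=1-t+t\varepsilon\ge\varepsilon$. Hence, $T_m(x)=o(x)$ uniformly in $t$, and the points of rank $m$ lie in a fixed bounded set.

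So let $x_n$ have rank $m$ for $F_{t_n}$, with $(t_n,x_n)\to(t,x)$. Then, $x$ has a rank $r\mid m$ for $F_t$. Let $h_n$ be the $r$th iterate of $u\mapsto u-F_{t_n}(u)/F_{t_n}'(x_n)$. For large $n$, the periodic $h_n$-orbit of $x_n$ lies in a small interval around $x$ on which $|h_n'|\le1/2$. This orbit must be a single point. Hence, $r=m$, and the claim follows.

Set $\tau_m=\min Q_m>0$. For some $\lambda$, the map $u\mapsto u-\lambda F_{\tau_m}(u)$ has an $m$-cycle with multiplier zero. By the implicit function theorem, an $m$-cycle persists when $\tau_m$ is replaced by a slightly smaller parameter. Theorem 1 now gives

$$\tau_k<\tau_m\qquad\text{whenever }m\succ k\ge2.$$

Therefore, $P(F_{\tau_m})=S_m$. Also, $P(F_0)=S_1$.

Finally, let $\tau_\infty=\lim_j\tau_{2^j}$. Since the sets $Q_{2^j}$ are closed, $S_\infty\subset P(F_{\tau_\infty})$. If $m$ is not a power of two, then $\tau_m>\tau_{2m}\ge\tau_\infty$. So $P(F_{\tau_\infty})=S_\infty$. $\square$

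## 4. Convergence Criteria

We now allow weights and a variable number $m_n\ge1$ of steps:

$$\begin{aligned}u_{n,1}&=T_1(x_n),\\ u_{n,j+1}&=u_{n,j}-\omega_{n,j}F'(x_n)^{-1}F(u_{n,j}),\qquad1\le j<m_n,\\ x_{n+1}&=u_{n,m_n}.\end{aligned} \tag{11}$$

The weights $\omega_{n,j}\in[0,1]$ may be chosen by any rule. For $m_n=3$, this is scheme (2) with $A_n,B_n\in[0,1]$. For $0<s\le\infty$, define the interval $D_s=\{x:|F(x)|\le s\}$.

Condition (a) below is the residual monotonicity test, which is familiar for Newton's scheme [16]. We show that it is the exact criterion for the whole family (11).

**Theorem 3.** *Suppose that (H) holds and $0<s\le\infty$. Then, the following are equivalent.*

(a) *$|F(T_1(x))|<|F(x)|$ for each $x\in D_s\setminus\{x_*\}$.*

(b) *$T_2$ has no extraneous fixed point in $D_s$.*

(c) *For some even $m$, Traub's $m$ step scheme converges to $x_*$ from each $x_0\in D_s$.*

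(d) *Every scheme (11) with $x_0\in D_s$ remains in $D_s$ and converges to $x_*$.*

**Proof.** Clearly, (d) implies (c). Also, (c) implies (b), since a fixed point of $T_2$ is fixed by each $T_m$ with even $m$.

Suppose (b). The ratio $R(x)=F(T_1(x))/F(x)$ is continuous on $D_s$ if we set $R(0)=0$. We have $R<1$, because $F$ increases and $x-T_1(x)$ has the sign of $x$. Moreover,

$$T_2(x)-x=-(1+R(x))F(x)/F'(x),$$

so $R\ne-1$ on $D_s$. Hence, $|R|<1$, which is (a).

Suppose (a). Fix $x\in D_s\setminus\{0\}$ and set $\tau=|F(x)|$. We first show that $D_\tau$ is compact. By symmetry, assume $x>0$, so that $\beta=x$ is its right endpoint. For negative $u\in D_\tau$, condition (a) gives $T_1(u)<\beta$. Therefore,

$$\frac{d}{du}\,\frac{-F(u)}{\beta-u}=\frac{F'(u)(T_1(u)-\beta)}{(\beta-u)^2}<0. \tag{12}$$

If $D_\tau$ were unbounded, (12) would make $|F|$ grow at least linearly on it, which is impossible. So $D_\tau=[\alpha,\beta]$, with $F(\alpha)=-\tau$ and $F(\beta)=\tau$.

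Set $\Lambda=(\beta-\alpha)/\tau$. By (12) and its analogue for positive $u$,

$$g_\Lambda\le\beta\ \text{ on }[\alpha,0],\qquad g_\Lambda\ge\alpha\ \text{ on }[0,\beta].$$

Since $T_1(x)\in(\alpha,\beta)$, we also have

$$\theta:=\frac1{\Lambda F'(x)}=\frac{|T_1(x)-x|}{\beta-\alpha}<1.$$

For $u\in[0,\beta]$ and $\omega\in[0,1]$, it follows that

$$u\ge u-\omega\frac{F(u)}{F'(x)}\ge(1-\theta)u+\theta g_\Lambda(u)\ge\theta\alpha.$$

Similarly, a substep from $u\in[\alpha,0]$ lands in $[u,\theta\beta]$. So, if $x_n=x$, all the points $u_{n,j}$ lie in the convex hull of $T_1(x)$, $\theta\alpha$ and $\theta\beta$. Their residuals are at most

$$\rho(x):=\max\{|F(T_1(x))|,|F(\theta\alpha)|,|F(\theta\beta)|\}<|F(x)|.$$

The numbers $\alpha=F^{-1}(-|F(x)|)$, $\beta=F^{-1}(|F(x)|)$ and $\theta$ depend continuously on $x\in D_s\setminus\{0\}$. Hence, so does $\rho$.

If some $x_n=0$, the sequence stays there. Otherwise, it remains in the compact interval $D_{|F(x_0)|}$, and $|F(x_n)|$ decreases to a limit $\ell$. A cluster point $\bar x\ne0$ would give $\ell\le\rho(\bar x)<|F(\bar x)|=\ell$. So $x_n\to0$. $\square$

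Thus, global convergence for one even number of steps implies it for all numbers of steps. Among the odd numbers, there is no such implication.

**Theorem 4.** *A set $C\subset\mathbb N$ equals $C(F)$ for some $F$ satisfying (H) if and only if $C=\mathbb N$ or $C$ contains no even number. In these cases, one can take $F\in C^\infty(\mathbb R)$ with $10/21\le F'\le6/5$.*

**Proof.** Necessity follows from Theorem 3 with $s=\infty$, and $F(x)=x$ gives $C=\mathbb N$. Let $C$ contain no even number, and let $\mathcal N$ be the set of odd numbers outside $C$.

*Construction.* Choose a smooth odd function $G$ such that

$$G(u)=u\ \text{ for }|u|\le2\text{ and }|u|\ge100,\qquad G(u)=0.9u\ \text{ for }10\le|u|\le20,$$
$$0.9\le G(u)/u\le1,\qquad0.8\le G'\le1.2.$$

For instance, mollify the odd broken line with corners $(3,3)$, $(9,8.1)$, $(21,18.9)$, $(99,99)$ and final slope $1$. Set $s_m=1000^m$. Begin with the function equal to $s_mG(u/s_m)$ for $s_m/2\le|u|\le100s_m$, $m\in\mathcal N\cup\{0\}$, and to $u$ elsewhere.

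Set $\gamma=1.1$. For numbers $0<\delta_m\le0.01$, define the *windows of level $m$* by

$$W_m^+=s_m[1-\delta_m,1+\delta_m]\quad(m\in\mathcal N\cup\{0\}),$$
$$W_m^-=-s_m[\gamma-\delta_m,\gamma+\delta_m]\quad(m\in\mathcal N).$$

Assign $\vartheta=1$ to $W_0^+$, and $\vartheta=\gamma^{\pm1/m}$ to $W_m^\pm$ for $m\in\mathcal N$. We obtain $F$ by modifying the function in each window so that:

- $F(u)=u$ at the centre and near the endpoints;
- $1/(1+\vartheta)\le F'\le1.2$ in the window;
- $F'=1/(1+\vartheta)$ at the centre.

To do so, take $F'-1$ smooth, supported inside the window, even about its centre and of integral zero, with a narrow negative spike at the centre.

Then, $F$ is smooth, $10/21\le F'\le6/5$, and $F$ maps each window onto itself. So $F(u)/u\le\kappa_m:=(1+\delta_m)/(1-\delta_m)$ on windows of level $m$. Outside the windows, $F(u)/u\le1$. For all $u\neq0$, we have $0.9\le F(u)/u\le1.1$.

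For $m\in\mathcal N$, set $q_\pm=(1+\gamma^{\pm1/m})\kappa_m-1$. Choose $\delta_m$ so small that the points $\pm s_m\gamma^{j/m}$, $0<j<m$, avoid the windows, and

$$(1+\delta_m)q_+^{m-1}<\gamma-\delta_m,\qquad(\gamma+\delta_m)q_-^{m+1}<1-\delta_m. \tag{13}$$

This is possible because both inequalities hold at $\delta_m=0$. Notice that $1/4<q_-<1<q_+$.

*Failure outside $C$.* Direct substitution gives $T_2(1)=1$, so no even number belongs to $C(F)$. For $m\in\mathcal N$, each substep from $s_m$ multiplies by $-\gamma^{1/m}$, and each substep from $-\gamma s_m$ multiplies by $-\gamma^{-1/m}$. So $T_m$ interchanges these two points, and $m\notin C(F)$.

*Convergence for $k\in C$.* Each parameter $\lambda=1/F'(x)$ lies in $[5/6,2.1]$, and $\lambda\le1.25$ if $x$ is outside the windows. For $u\ne0$, we have

$$\begin{gathered}-1.31\le g_\lambda(u)/u\le0.25,\\ |g_\lambda(u)/u|\le0.375\ \text{ if }\lambda\le1.25,\qquad g_\lambda(u)/u<0\ \text{ if }\lambda>1.25.\end{gathered} \tag{14}$$

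For $m\in\mathcal N\cup\{0\}$, the interval $[-20s_m,20s_m]$ is invariant under all these maps. This follows from (14) when $|u|\le10s_m$, and from $|1-0.9\lambda|<1$ otherwise. In particular, no sequence of substeps leads from a window to a window of higher level.

Suppose that $x$ and $T_k(x)$ both lie in windows of level $m$. By (14), $\lambda>1.25$. Since $k$ is odd, the two points have opposite signs, so $m\in\mathcal N$. By the invariance just proved, the substeps meet no window of another level. Hence, $F(u)/u\leq\kappa_m$ along them, and $|T_k(x)|\le q_\pm^k|x|$ for $x\in W_m^\pm$.

By (13), a passage from $W_m^+$ to $W_m^-$ requires $k\ge m$, and the opposite passage requires $k\le m$. Since $k\ne m$, three consecutive iterates cannot lie in windows of one level. Levels never increase, so every run of consecutive iterates in windows is finite.

If $x_i,\dots,x_l$ lie in windows and $x_{l+1}$ does not, then $|x_l|\le1.2|x_i|$, and (14) gives

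$$|x_{l+2}|\le1.2\,(1.31\cdot0.375)^k|x_i|\le0.6|x_i|.$$

If $x_i$ lies in no window, then $|x_{i+1}|\le0.375|x_i|$. So some iterate enters $(-1/2,1/2)$. There, $F$ is the identity, and the next iterate is $0$. Hence, $C(F)=C$. $\square$

## 5. Examples

**Example 1.** Let $F$ be smooth with $F'>0$, and suppose that $F(x)=1+x$ near $0$, $F(-1)=-3$ and $F(2)=2$. For each $x_0$ near $0$, the three step scheme gives $y_0=-1$, $z_0=2$ and $x_1=0$. So it converges from an open set to the point $0$, although $F(0)=1$. By Theorem 1, $P(F)=\mathbb N$, however $F$ is defined elsewhere.

**Example 2.** By the proof of Theorem 2, $e^x-1$ has a point of rank $3$, and hence points of every rank. This function is the first component of the system in Example 3 of [1]. That system, considered on all of $\mathbb R^3$, therefore has points $(x,0,0)$ of every rank.

**Example 3.** For $F(x)=x(1+x^2)^{-1/4}$, we have $T_1(x)=-x^3/(2+x^2)$. Since $F$ is odd and increasing, condition (a) of Theorem 3 holds on $\mathbb R$. So all schemes (11) converge globally, although $\inf F'=0$.

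**Example 4.** The restriction to one dimension is essential. Identify $\mathbb R^2$ with $\mathbb C$, and set $\xi=e^{2\pi i/3}$ and $c=-\log(1-\xi)$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$ and satisfies $|c\,r\chi'(r)|\le0.1$. For small $\delta>0$, define

$$F(x)=1+(x-1)\exp\big(c\,\chi(|x-1|/\delta)\big).$$

This map is the identity outside the disc $\Delta=\{|x-1|<\delta\}$, and its only zero is $0$. Since $|1-\xi|=\sqrt3$, we have

$$|F(x)-x|\le2\delta,\qquad\|F'(x)\|\le1.1,\qquad\|F'(x)^{-1}\|\le\sqrt3/0.9<1.93.$$

The operator $F'(1)^{-1}$ is multiplication by $1-\xi$. So the substeps from $1$ are $\xi,\xi^2,1$, and the point $1$ has rank $3$.

For $x\in\Delta$ and $M=F'(x)^{-1}$, we have

$$T_2(x)-x=-M(2I-M)x+O(\delta),\qquad|M(2I-M)x|\ge\frac{0.07}{1.1}|x|.$$

Hence, $T_2(x)\notin\Delta$ if $\delta$ is small. Outside $\Delta$, we have $T_2=0$. So the two step scheme reaches the solution from every point in at most two iterations, while the three step scheme has an extraneous fixed point. Thus, Theorem 1 and the implication from (c) to (d) in Theorem 3 both fail in the plane.

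## 6. Conclusions

For scalar equations satisfying (H), we have determined which failures of Traub's schemes force which others. Extraneous fixed points obey Sharkovskii's ordering and no further rule. Global convergence for one even number of steps implies global convergence of every scheme (11), and it is decided by the residual after a single Newton step. When that criterion fails, any set of odd step numbers can be the set of globally convergent ones. We do not know whether Theorem 1 remains true when $F'$ is allowed to vanish.
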